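# CountMark: Distortion-Free LLM Watermarking from Token Counts via Secret Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many watermarks for large language models (LLMs) obtain their side information by hashing the $h$ preceding tokens. Their decoders then depend on the text only through its $(h+1)$-gram counts, whereas known capacity theorems let the decoder read the ordered text. We determine how much a count-based decoder can recover, in the i.i.d. model that Gilani et al. introduced for ArcMark. Let $Q$ be the random next-token distribution on a vocabulary of size $N$, and put
$$\kappa=N-\sum_x \frac{\mathbb E[Q(x)^2]}{\mathbb E[Q(x)]}.$$
To first order, a context that recurs $\mu$ times carries at most $\frac\kappa2\log\mu$ nats. We construct an exactly distortion-free watermark, CountMark, that attains this limit as the number of contexts grows. It uses the randomness of sampling to push the model's fluctuations out of a secret subspace of the counts. On the source for which ArcMark is optimal, the best payload is asymptotic to $\frac14N^{h+1}\log(n/N^h)$ for $n$ tokens. On the same source, a watermarker that ignores the past can deliver only a payload bounded in $n$.

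## I. Introduction

A *multi-bit watermark* hides a message in the output of an LLM. It is *distortion-free* if, averaged over a secret key, the text has the law prescribed by the model. Gilani et al. [1] found the capacity of such watermarks when next-token distributions are i.i.d. and are revealed to the watermarker one at a time. Their scheme, ArcMark, achieves this capacity when each distribution is uniform on a random pair of tokens.

That theorem gives the decoder fresh side information at every position. The implementation in [1], following common practice [2, 3], instead computes the side information by hashing the key with the three preceding tokens. The score of a candidate message is then a sum of terms that each depend on four consecutive tokens. Hence the decoder is a function of the 4-gram counts.

This makes little difference until contexts begin to recur. A repeated context repeats its side information, which distorts the text [4]. The usual remedy leaves every repeat unwatermarked [3, 5], and so caps the payload at $N^h\log N$ nats. Two questions follow.

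**Q1)** How large can the payload of a distortion-free watermark be when the decoder sees only counts?

**Q2)** How should the watermarker use repeated contexts to reach that payload?

We answer both when contexts are numerous and recur often. Each context contributes $N-1$ free counts, and their fluctuations have two sources. One is the variation of the next-token distributions, which the watermarker learns only as it happens. The other is sampling, which the watermarker controls, provided that it looks independent of the first. We show that *the fraction of dimensions that can carry a message equals the fraction of the variance due to sampling.*

Our contributions are as follows.

- We prove a converse for every text length, every window length and every count-based decoder (Theorem 1).
- We introduce CountMark and prove that it matches the leading constant of the converse (Theorem 2).
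- We show that memory of past tokens and distributions is necessary (Proposition 4). Gilani et al. name feedback as an unused resource that ordinarily leaves capacity unchanged. Here, access to the past turns a bounded payload into an unbounded one.

### Related Work

**Watermarking capacity.** The model of [1] is a channel with causal state information in the sense of Shannon [6]. Later work treats noncausal access to the distributions [7] and $f$-divergence constraints [8]. In these results the decoder reads the ordered text. To our knowledge, the distortion-free capacity with a count-based decoder has not been determined before.

**Communication through counts.** The closest results concern the noisy permutation channel, whose decoder sees a histogram. Makur [9] and Tang and Polyanskiy [10] showed that a strictly positive channel matrix carries $\frac12(\mathrm{rank}-1)\log n$ nats to first order. Codes for substring counts are studied in [11]. Counting dimensions in this way bounds our constant by $(N-1)/2$. The true constant $\kappa/2$ is smaller whenever $Q$ is not constant, and it varies continuously with the source.

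**Tools.** Our coordinates are the principal inertia components of [12]. Confining interference to a subspace is the idea of interference alignment [13]. We remove interference already known to the encoder by dithered modulo precoding [14]. The symmetry argument in Lemma 7 follows the conditioning technique for Haar matrices used in approximate message passing [15].

## II. Problem Statement

**Notation.** Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm, and $P_V$ for the orthogonal projection onto a subspace $V$. The letter $K$ denotes constants that may depend on the source but not on $n$ or $h$.

The vocabulary is $\mathcal X=[1:N]$ with $N\ge2$. The watermarker has a uniform message $M\in\mathcal M$ and an independent key $S$ of unrestricted size, which includes all of its randomness. At time $t$ it learns the next-token distribution $Q_t$ and emits a token $X_t$, as a function of $(M,S,Q_{1:t})$. It is *distortion-free* if
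$$\Pr(X_t=x\mid M=m,\,Q_{1:t},\,X_{1:t-1})=Q_t(x)\qquad\text{for all }m,t,x.\tag{1}$$
This is the sequence-level notion of [16]. It is implied by the constraint of [1] with fresh side information.

Fix a window length $h$ and an initial string $X_{1-h:0}$. The *context* at time $t$ is $C_t=X_{t-h:t-1}$, and the *counts* are
$$T(c,x)=\#\{t\in[1:n]:C_t=c,\ X_t=x\}.$$
A *count-based decoder* is any function $\hat M(S,T)$. Its error probability is $P_e=\Pr(\hat M\ne M)$.

**The source.** As in [1], the $Q_t$ are i.i.d. copies of a random distribution $Q$, independent of $(M,S)$. Let $p=\mathbb EQ$, assumed positive, and write $p(c)$ for the product probability of a word $c$. By (1), the pairs $(Q_t,X_t)$ are i.i.d. and $X_t\sim p$.

Choose $\phi:\mathcal X\to\mathbb R^{N-1}$ with mean zero and identity covariance under $p$, and put $a(q)=\sum_xq(x)\phi(x)$. After a rotation,
$$\mathbb E[a(Q)a(Q)^\top]=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{N-1}),\qquad \mathbb E\operatorname{Cov}(\phi(X)\mid Q)=I-\Lambda .$$
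Thus $\lambda_i\in[0,1]$ is the share of the variance of $\phi_i(X)$ that is due to the model. By Parseval's identity,
$$\chi:=\sum_i\lambda_i=\sum_x\frac{\mathbb E[Q(x)^2]}{p(x)}-1,\qquad \kappa=N-1-\chi=\sum_i(1-\lambda_i).$$

## III. CountMark: A Watermark Decoded from Counts

For a block length $\ell$, a time interval $\mathcal I$ and a context $c$, define
$$Z_c(\mathcal I)=\frac1{\sqrt{\ell p(c)}}\sum_{t\in\mathcal I:\,C_t=c}\phi(X_t),\qquad D_c(\mathcal I)=\frac1{\sqrt{\ell p(c)}}\sum_{t\in\mathcal I:\,C_t=c}\big(\phi(X_t)-a(Q_t)\big).$$
The decoder can compute $Z_c([1:n])$ from $T$. The part $Z_c-D_c$ is interference from the model. The part $D_c$ can be steered: given independent targets $v_c\sim\mathcal N(0,I-\Lambda)$, Lemma 6 generates a distortion-free block of length $\ell$ with $D_c\approx v_c$. CountMark chooses these targets so that they look independent of the past, yet cancel past interference inside a secret subspace.

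**Parameters.** Fix $\epsilon\in(0,1/20)$. Choose $J$ so large that $B=\lfloor\epsilon^{7/2}\sqrt J/20\rfloor$ satisfies
$$(1-10\epsilon)\log B-\log2\ \ge\ \tfrac12(1-11\epsilon)\log(J+1).\tag{2}$$
Let $d=\lceil256J^3/\epsilon\rceil$. A threshold $\mu_0\ge1$ is fixed in Appendix C.

Sort the contexts by decreasing $p(c)$ and cut the list into *groups* of size $d$, discarding the remainder. Let $p_{\mathcal C}$ be the least probability in group $\mathcal C$.

Let $(J+1)^{k}$ be the largest power of $J+1$ not exceeding $n$. Sample normally until $(J+1)^k$ tokens remain. Then, for $\ell=(J+1)^{k-1},\dots,J+1,1$, run an *epoch* of $J$ blocks of length $\ell$. Exactly $\ell$ tokens remain after this epoch. The final token is sampled normally.

A *slot* consists of an epoch, a group $\mathcal C$ with $\ell p_{\mathcal C}\ge\mu_0$, and an index $i$ with $\lambda_i\le1-3\epsilon$. Within a slot, $Z(\mathcal I)$ and $D(\mathcal I)$ denote the vectors in $\mathbb R^d$ formed by the $i$th coordinates of $Z_c(\mathcal I)$ and $D_c(\mathcal I)$ for $c\in\mathcal C$. Put
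$$r=r_i=\lfloor(1-\lambda_i-\epsilon)d\rfloor,\quad\theta=\frac rd,\quad\sigma=\sqrt{\lambda_i},\quad\alpha=\sigma\sqrt{\frac\theta{1-\theta}},\quad\beta=\sqrt{1-\lambda_i-\alpha^2}.$$
Then $\epsilon\le\theta\le1-\epsilon$ and $\beta^2=(1-\lambda_i-\theta)/(1-\theta)\ge\epsilon$.

Independently for each slot, the key contains a uniform dither $U\in[0,1)^r$ and a uniformly random $r\times d$ matrix $G$ with orthonormal rows. Let
$$\Pi=G^\top G,\qquad A=\frac{\theta I-\Pi}{\sqrt{\theta(1-\theta)}}.$$
These matrices satisfy
$$\operatorname{tr}A=0,\qquad\operatorname{tr}A^2=d,\qquad\|A\|^2\le1/\epsilon,\qquad G(\sigma I+\alpha A)=0.\tag{3}$$

**Message encoding.** Each slot carries $r$ symbols from $[0:B-1]$. Let $\bar n$ be the total number of symbols. Encode $M$ with a code of length $\bar n$ and minimum distance greater than $10\epsilon\bar n$.

Consider a slot with symbols $s$, and let $\mathcal I_-$ be the time before its epoch. At the start of the epoch, draw a standard Gaussian vector $\gamma\in\mathbb R^r$ such that
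$$\gamma\equiv\epsilon\Big(U+\frac sB\Big)-\frac{GZ(\mathcal I_-)}{\beta\sqrt J}\pmod\epsilon,\tag{4}$$
except that each coordinate may fail, independently, with probability at most $\epsilon$. A maximal coupling achieves this. The right side is uniform on the torus, and a standard Gaussian modulo $\epsilon$ is within total variation distance $\epsilon$ of uniform.

Then draw $w_1,\dots,w_J\in\mathbb R^d$ as independent standard Gaussian vectors conditioned on $G\sum_jw_j=\sqrt J\gamma$.

**Message embedding.** In block $\mathcal I_j$, the target of the slot is
$$v_j=\alpha g_{j-1}+\beta w_j,\tag{5}$$
where $g_0$ is a fresh standard Gaussian vector. Target coordinates that belong to no slot are drawn independently with the required variances. The block is generated by Lemma 6.

After the block, define $b_j$ by $\sigma b_j=Z(\mathcal I_j)-D(\mathcal I_j)$. If $\sigma=0$, let $b_j$ be a fresh standard Gaussian vector. Let $V_j=\operatorname{span}(b_1,g_1,\dots,b_{j-1},g_{j-1},b_j)$, draw a fresh $\zeta_j\sim\mathcal N(0,I_d)$, and set
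$$y_j=P_{V_j^\perp}Ab_j,\qquad g_j=P_{V_j}\zeta_j+\|P_{V_j^\perp}\zeta_j\|\,\frac{y_j}{\|y_j\|}.\tag{6}$$
If $y_j=0$, use a uniform unit vector of $V_j^\perp$ in place of $y_j/\|y_j\|$.

Lemma 7 shows that $g_j$ is exactly standard Gaussian to anyone without the key, and yet $g_j\approx Ab_j$. By (3), block $j+1$ therefore cancels the interference of block $j$ in the row space of $G$. This cancellation uses variance $\alpha^2$, which fits within the available $1-\lambda_i$ precisely when $\theta\le1-\lambda_i$.

**Message decoding.** For each slot, compute
$$B\Big(\frac{GZ([1:n])}{\epsilon\beta\sqrt J}-U\Big)\tag{7}$$
and round each coordinate to the nearest integer modulo $B$. Output the message whose codeword is nearest in Hamming distance.

## IV. Capacity of Count-Based Watermarking

Payloads are measured against
$$L=L(n,h)=\sum_{c\in\mathcal X^h}\log\big(1+np(c)\big).$$
For uniform $p$ this equals $N^h\log(1+n/N^h)$. For fixed $h$ and any $p$ it is asymptotic to $N^h\log n$.

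**Assumptions.** We fix the source and consider a sequence of pairs $(n,h)$ with $L/N^h\to\infty$, which expresses that contexts recur often. A number $R$ is *achievable* if there are distortion-free watermarks with count-based decoders, $P_e\to0$ and $\liminf(\log|\mathcal M|)/L\ge R$. The *count capacity* $R_{\rm cnt}$ is the supremum of the achievable numbers.

The converse, proved in Appendix A, needs no asymptotic assumption.

**Theorem 1.** For all $n$ and $h$, every distortion-free watermark with a count-based decoder satisfies
$$(1-P_e)\log|\mathcal M|\le\frac\kappa2\,L+KN^h.$$
In particular, $R_{\rm cnt}\le\kappa/2$.

The matching result is proved in Appendices B and C.

**Theorem 2.** CountMark satisfies (1) for every language model. For each $\epsilon\in(0,1/20)$ there is a $d_0$, depending only on $\epsilon$, such that CountMark achieves $\kappa/2-8\epsilon N$ on every i.i.d. source whenever $N^h\ge d_0$. Consequently:

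1. if $h\to\infty$, then $R_{\rm cnt}=\kappa/2$ for every source;
2. for fixed $h\ge1$, $R_{\rm cnt}=\kappa/2-o(N)$ as $N\to\infty$, uniformly over sources.

If $Q$ is uniform on a uniformly random $k$-subset, then $\mathbb E[Q(x)^2]/p(x)=1/k$, so $\kappa=N(1-1/k)$. The case $k=2$ is the example solved in [1].

**Corollary 3.** Let $Q$ be uniform on a uniformly random pair. As $h\to\infty$ and $n/N^h\to\infty$, the optimal payload is asymptotic to
$$\frac{N^{h+1}}4\log\frac n{N^h}.$$
For ArcMark's window $h=3$, the optimal coefficient of $\log n$ is $(1-o(1))N^4/4$ as $N\to\infty$.

Call a watermarker *open-loop* if $X_t$ is a function of $(t,M,S,Q_t)$ alone. Such watermarkers achieve the capacity of [1]. Appendix D shows that they fail here.

**Proposition 4.** Suppose $Q(\mathcal A)$ is nonconstant for every nonempty proper subset $\mathcal A\subset\mathcal X$, as it is for random pairs with $N\ge3$. Fix $h$. For open-loop distortion-free watermarks with count-based decoders, $(1-P_e)\log|\mathcal M|$ is bounded uniformly in $n$.

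## V. Conclusion

Once contexts recur often, a decoder based on hashed windows can recover only a payload logarithmic in the number of recurrences. The coefficient is $\kappa/2$ per context. Masking repeats gives up all of this growth, and secret alignment recovers it without distortion.

**Broader Impact.** Theorem 1 limits what can be attributed from $n$-gram statistics. Theorem 2 shows that releasing exact counts in place of a text does not prevent a hidden message from being read.

**Limitations.** CountMark is a capacity construction. Its constant $d_0$ is very large, and its rate guarantee assumes a known i.i.d. source. The results do not bear on the short texts tested in [1], and the exact capacity for small $N^h$ remains open. CountMark also relies on accurate counts. Some such fragility is unavoidable: if a fixed fraction of the text at its end is unwatermarked, every payload is $O(N^h)$, as shown at the end of Appendix A.

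## References

[1] A. Gilani, S. Vithana, C. X. Long, O. Kosut, L. Sankar, F. P. Calmon. ArcMark: Distortion-free multi-byte LLM watermark via optimal transport. arXiv:2602.07235, 2026.

[2] J. Kirchenbauer et al. A watermark for large language models. ICML, 2023.

[3] S. Dathathri et al. Scalable watermarking for identifying large language model outputs. *Nature*, 2024.

[4] Y. Wu et al. Distortion-free watermarks are not truly distortion-free under watermark key collisions. arXiv:2406.02603, 2024.

[5] Z. Hu et al. Unbiased watermark for large language models. ICLR, 2024.

[6] C. E. Shannon. Channels with side information at the transmitter. *IBM J. Res. Dev.*, 1958.

[7] S. Guo, T. Kann, T. Baluta, M. R. Bloch. Covert multi-bit LLM watermarking: An information theory and coding approach. arXiv:2605.16709, 2026.

[8] B. D. Kim, W. Zhang, W. Ruan, L. R. Varshney, D. Alabi. SimpleMark: Fast multi-bit text watermarking under $f$-divergence constraints. arXiv:2610.05712, 2026.

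[9] A. Makur. Coding theorems for noisy permutation channels. *IEEE Trans. Inf. Theory*, 2020.

[10] J. Tang, Y. Polyanskiy. Capacity of noisy permutation channels. *IEEE Trans. Inf. Theory*, 2023.

[11] H. M. Kiah, G. J. Puleo, O. Milenkovic. Codes for DNA sequence profiles. *IEEE Trans. Inf. Theory*, 2016.

[12] F. P. Calmon et al. Principal inertia components and applications. *IEEE Trans. Inf. Theory*, 2017.

[13] V. R. Cadambe, S. A. Jafar. Interference alignment and degrees of freedom of the $K$-user interference channel. *IEEE Trans. Inf. Theory*, 2008.

[14] U. Erez, S. Shamai, R. Zamir. Capacity and lattice strategies for canceling known interference. *IEEE Trans. Inf. Theory*, 2005.

[15] S. Rangan, P. Schniter, A. K. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.

[16] R. Kuditipudi, J. Thickstun, T. Hashimoto, P. Liang. Robust distortion-free watermarks for language models. *TMLR*, 2024.

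## Appendix A. Proof of Theorem 1

Let $p_*=\max_xp(x)<1$. Every context satisfies $hp(c)\le hp_*^h\le K$.

**Lemma 5.** Condition on the text up to time $t_0$, and let the later tokens be i.i.d. with law $p$. Let $V$ count the occurrences of a word $c$, of any length, that end at one of $m$ consecutive times, all at least $t_0$. Then
$$|\mathbb EV-mp(c)|\le K,\qquad\operatorname{Var}V\le K(1+mp(c)).$$

*Proof.* Let $I_t$ indicate an occurrence ending at $t$. Then $\mathbb EI_t=p(c)$ once $t-t_0\ge|c|$. Before that, both $\mathbb EI_t$ and $p(c)$ are at most $p_*^{t-t_0}$. For $s<t$, the covariance of $I_s$ and $I_t$ is zero if $t-s\ge|c|$, and is at most $p_*^{t-s}\,\mathbb EI_s$ otherwise. Sum the geometric series. ∎

Put $W=(M,S)$ and $\mathcal F_t=(Q_{1:t},X_{1:t})$. Fano's inequality gives
$$(1-P_e)\log|\mathcal M|\le H(T)-H(T\mid W)+\log2.\tag{8}$$

**Step 1: the entropy of the counts.** The last $h$ tokens and the counts $T(c,x)$ with $x\ne N$ determine $T$. To see this, let $n_u$ be the number of occurrences of a word $u$, with $|u|\le h+1$, that end in $[1:n]$. If $u$ ends in a token other than $N$, then $n_u$ is a sum of given counts. For the other words, use induction on length, starting from $n_\emptyset=n$:
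$$n_{uN}=n_u+\mathbf 1\{u\text{ ends at }0\}-\mathbf 1\{u\text{ ends at }n\}-\sum_{x\ne N}n_{ux}.$$
An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. Lemma 5 therefore gives
$$H(T)\le\frac{N-1}2L+KN^h.\tag{9}$$

**Step 2: causality.** The distribution $Q_t$ is independent of $(W,\mathcal F_{t-1})$. By the chain rule,
$$H(T\mid W)\ge\sum_tI(Q_t;T\mid W,\mathcal F_{t-1})=\sum_tI(Q_t;T,W,\mathcal F_{t-1})\ge\sum_tI(Q_t;T\mid\mathcal F_{t-1}).\tag{10}$$
By (1), the last sum depends only on the source.

**Step 3: one term.** Condition on a value of $\mathcal F_{t-1}$ with $C_t=c$, and suppose $\mu=(n-t+1)p(c)\ge1$. We claim that, under this conditioning,
$$I(Q_t;T)\ge\frac\chi{2\mu}-K\mu^{-3/2}.\tag{11}$$

The vector $F=\sum_{s\ge t:\,C_s=c}\phi(X_s)$ is now a function of $T$. It is a sum of bounded martingale differences, so Burkholder's inequality and Lemma 5 give $\mathbb E\|F\|^4\le K\mu^2$.

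Put $f=\langle a(Q_t),F\rangle/\mu$. Only the term $s=t$ contributes to the mean of $f$. Given $(Q_t,X_t)$, the later terms of $\mu f$ are orthogonal and have total variance at most $\|a(Q_t)\|^2(\mu+K)$. Hence
$$\mathbb Ef=\frac\chi\mu,\qquad\mathbb Ef^2\le\frac\chi\mu+\frac K{\mu^2}.$$

Let $\tilde f=f$ when $\|F\|\le\mu/(2\max_x\|\phi(x)\|)$, and let $\tilde f=0$ otherwise. Then $|\tilde f|\le\frac12$. Both $\mathbb E|f-\tilde f|$ and $\mathbb E|\tilde f|^3$ are at most $K\,\mathbb E\|F\|^3/\mu^3\le K\mu^{-3/2}$.

Since $\mathbb Ea(Q)=0$, for each value of $F$ the function $1+\tilde f$ is a probability density with respect to the law of $Q$. Nonnegativity of relative entropy gives
$$I(Q_t;F)\ge\mathbb E\log(1+\tilde f)\ge\mathbb E\tilde f-\tfrac12\mathbb E\tilde f^2-\mathbb E|\tilde f|^3,$$
which proves (11).

**Step 4: summation.** For $t>h$, the context equals $c$ with probability $p(c)$. Drop the nonnegative terms with $t\le h$ or $\mu<1$. Then (10) and (11) give
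$$H(T\mid W)\ge\sum_c\ \sum_{1/p(c)\le m\le n-h}\Big(\frac\chi{2m}-\frac K{m^{3/2}\sqrt{p(c)}}\Big)\ge\frac\chi2L-KN^h.$$
Together with (8) and (9), this proves the theorem. ∎

*Remark.* Suppose the last $m_0$ tokens are sampled independently of $W$. At those times, Steps 2 and 3 apply with the point mass at $X_t$ in place of $Q_t$, which replaces $\chi$ by $N-1$. The bound becomes $\frac\kappa2\big(L(n,h)-L(m_0,h)\big)+KN^h$. This is at most $N^h\big(\frac\kappa2\log\frac n{m_0}+K\big)$.

## Appendix B. Steering and Alignment

By a language model we mean any rule that makes $Q_t$ a function of the earlier tokens and of randomness independent of the key.

**Lemma 6 (steering).** Fix the source and $\eta>0$. There is a $\mu_1$ such that, for all $h$ and $\ell$, some causal rule generates a block $\mathcal I$ of $\ell$ tokens from targets $(v_c)$ with the following properties. Suppose that, given the past, the targets are independent $\mathcal N(0,I-\Lambda)$ vectors. Then:

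(a) the block satisfies (1) for every language model;

(b) under the i.i.d. source, $\Pr(\|D_c(\mathcal I)-v_c\|>\eta\mid\text{past})\le\eta$ whenever $\ell p(c)\ge\mu_1$.

*Proof.* Let $x(q,u)$ be the token obtained from $u\in[0,1]$ by inverse transform sampling from $q$, and put $\xi(q,u)=\phi(x(q,u))-a(q)$. The map $q\mapsto\xi(q,\cdot)$ is uniformly continuous into $L^2[0,1]$. Partition the simplex into finitely many cells, with representatives $q_e$ and probabilities $\pi_e$, so that $\|\xi(q,\cdot)-\xi(q_e,\cdot)\|_{L^2}\le\delta$ on cell $e$.

Give each pair $(c,e)$ a list $u_{c,e,1},u_{c,e,2},\dots$ of independent uniform variables. When $C_t=c$ and $Q_t$ lies in cell $e$, take the first unused entry $u$ of that list and emit $x(Q_t,u)$. This entry is uniform given the history, so (1) holds for every model.

Fix $c$, let $\mu=\ell p(c)$, and define
$$\hat D_c=\mu^{-1/2}\sum_e\sum_{j\le\pi_e\mu}\xi(q_e,u_{c,e,j}).$$
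This depends only on the lists of $c$. We compare it with $D_c$ in two steps.

- Replacing each $Q_t$ in $\xi(Q_t,u)$ by its representative changes $D_c$ by a martingale sum of second moment at most $\delta^2(1+K/\mu)$.
- By Lemma 5, the number of entries used from list $(c,e)$ is $\pi_e\mu+O_P(\sqrt\mu)$. By Kolmogorov's maximal inequality, replacing this number by $\lfloor\pi_e\mu\rfloor$ changes the normalized sum by $o_P(1)$ as $\mu\to\infty$.

Both estimates are uniform in $h$, $c$ and the past.

As $\mu\to\infty$, the vector $\hat D_c$ converges in law to a centered Gaussian, whose covariance tends to $I-\Lambda$ as $\delta\to0$. Take $\delta$ small and then $\mu_1$ large. For $\mu\ge\mu_1$, Strassen's theorem couples the lists of $c$ with $v_c\sim\mathcal N(0,I-\Lambda)$ so that $\Pr(\|\hat D_c-v_c\|>\eta/2)\le\eta/2$. The two steps above give the same bound for $\hat D_c-D_c$. For $\mu<\mu_1$, use the independent coupling.

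The rule draws the lists of each $c$ from their conditional law given $v_c$, independently over $c$. Under the hypothesis on the targets, the entries are then independent uniform variables, so (a) and (b) follow. ∎

**Lemma 7 (alignment).** Define $g_1,\dots,g_J$ by (6).

(a) Suppose each $b_j$ is a function of $g_1,\dots,g_{j-1}$ and of outside randomness, independent of $\Pi$ and of the fresh draws in (6). Then $g_1,\dots,g_J$ are independent standard Gaussian vectors, independent of that outside randomness.

(b) Suppose the $b_j$ are i.i.d. standard Gaussian vectors, independent of $\Pi$ and the $\zeta_j$. Then $\mathbb E\|g_j-Ab_j\|\le16\sqrt{J/\epsilon}$, and the map $(\Pi,\zeta,b)\mapsto g$ is almost surely continuous.

*Proof.* (a) Condition on the outside randomness. We show by induction that, given $g_{1:j-1}$, the law of $\Pi$ is invariant under conjugation by the group $\mathcal O_j$ of orthogonal maps that fix $V_j$ pointwise. This is clear for $j=1$.

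For $O\in\mathcal O_j$, replacing $\Pi$ by $O\Pi O^\top$ replaces $y_j$ by $Oy_j$ and $g_j$ by $Og_j$. So the unit vector in (6) is uniform in $V_j^\perp$. It is also independent of $\zeta_j$. Hence, given $g_{1:j-1}$, the vector $g_j$ has the law of $\zeta_j$.

The conditional joint law of $(\Pi,g_j)$ is $\mathcal O_j$-invariant. Averaging over this compact group gives an equivariant version of the conditional law of $\Pi$ given $g_j$. That version is invariant under the stabilizer of $g_j$ in $\mathcal O_j$, which contains $\mathcal O_{j+1}$. This completes the induction.

(b) Drop the index $j$. From (6),
$$\|g-Ab\|\le2\|P_V\zeta\|+2\|P_VAb\|+\big|\|\zeta\|-\sqrt d\big|+\big|\|Ab\|-\sqrt d\big|.\tag{12}$$
We have $\mathbb E\|P_V\zeta\|^2\le2J$. The last two terms have mean squares at most $2$ and $2\operatorname{tr}(A^4)/d\le2/\epsilon$, respectively.

Let $V'$ be the span of the earlier vectors. Its dimension is at most $2J$, and it is independent of $b$. Write $b=b'+b''$ with $b'\perp V'$ and $b''\in V'$, and put $e=b'/\|b'\|$. Then
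$$\|P_VAb\|\le\|P_{V'}Ab\|+|\langle Ae,b''\rangle|+\|b'\|\,|\langle e,Ae\rangle|.$$
The first two terms have mean squares at most $2J/\epsilon$ and $1/\epsilon$.

For the third, condition on $A$ and $V'$. The length $\|b'\|$ is independent of $e$, and $\operatorname{tr}(P_{V'^\perp}A)=-\operatorname{tr}(P_{V'}A)$ by (3). So its mean square is
$$\frac{\mathbb E\langle b',Ab'\rangle^2}{d-\dim V'+2}\le\frac{4J^2/\epsilon+2d}{d/2}\le6J.$$
Substituting in (12) gives the stated bound.

By (a), the vectors $b_1,g_1,b_2,\dots$ are almost surely linearly independent. Also, $y_j=0$ would force $\Pi b_j\in\Pi V'$ or $(I-\Pi)b_j\in(I-\Pi)V'$. Both events have probability zero, because $r$ and $d-r$ exceed $2J$. Off these null sets, (6) is continuous. ∎

## Appendix C. Proof of Theorem 2

Fix the message. Use Lemma 6 with $\eta=\epsilon/(8Jd)$, and let $d_0=d/\epsilon$. In this appendix $K$ may also depend on $\epsilon$.

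**Step 1: no distortion.** The dither of a slot is used only in (4). Hence $\gamma$ is standard Gaussian given $G$ and the past. It follows that $w_1,\dots,w_J$ are i.i.d. standard Gaussian vectors, independent of $G$ and the past. For the law of the text, we may therefore regard $w_j$ as freshly drawn at the start of block $j$.

Then $G$ affects the text only through the vectors $g_j$ of its own slot. Apply Lemma 7(a), counting the randomness of the model and of all other slots as outside randomness. Since $\alpha^2+\beta^2=1-\lambda_i$, the targets (5) have the joint law required by Lemma 6, given the earlier text and distributions. This proves (1) for every language model.

The same argument applies after conditioning on the keys of all earlier epochs. For the remaining steps, assume the i.i.d. source and $\kappa>3\epsilon N$, since otherwise the rate claim is empty.

**Step 2: the noise in a slot.** Let $Y=Z(\mathcal I_+)$, where $\mathcal I_+$ consists of the $\ell$ tokens after the epoch. By (3) and (5),
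$$GZ([1:n])=GZ(\mathcal I_-)+\beta\sqrt J\,\gamma+G(\nu+Y),\tag{13}$$
where
$$\nu=\nu_0+\sum_{j=1}^J\big(D(\mathcal I_j)-v_j\big),\qquad\nu_0=\sigma b_J+\alpha g_0+\alpha\sum_{j<J}(g_j-Ab_j).$$
Put $\rho=5\sqrt d/\epsilon$. We claim that, for a sufficiently large $\mu_0\ge\mu_1$,
$$\Pr(\|\nu\|>\rho\mid\text{everything before the epoch})\le\epsilon.\tag{14}$$

If $\sigma=0$, then $\nu_0=0$. Otherwise, take any sequence of slots and pasts with $\ell p_{\mathcal C}\to\infty$. The vector $(b_1,\dots,b_J)$ is a sum of martingale differences in the filtration that includes the whole key from the start. Its increments tend to zero uniformly. Its predictable covariance is diagonal, and each entry is the number of visits to a context $c$ in a block divided by $\ell p(c)$. By Step 1 and Lemma 5, this covariance tends to the identity in probability.

The martingale central limit theorem applies, and it still applies after conditioning on any positive-probability event determined by $(G,\zeta,g_0)$. So the $b_j$ converge in law to i.i.d. standard Gaussian vectors independent of $(G,\zeta,g_0)$. By Lemma 7(b) and the continuous mapping theorem, $\nu_0$ converges in law to a vector whose expected norm is at most
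$$2\sqrt d+16J\sqrt{J/\epsilon}\le3\sqrt d.$$
Hence $\Pr(\|\nu_0\|\ge4\sqrt d/\epsilon)\le7\epsilon/8$ for all slots and pasts, once $\mu_0$ is large.

By Lemma 6(b), $\|\nu-\nu_0\|\le J\eta\sqrt d$ except with probability $Jd\eta=\epsilon/8$. This proves (14).

**Step 3: most slots are good.** Call a slot *good* if $\|\nu\|\le\rho$ and $\|Y\|\le\rho$. Fix $(\mathcal C,i)$, and let $k_{\mathcal C}$ be its number of slots. By (14) and orthogonality of martingale differences, the number of these slots with $\|\nu\|>\rho$ exceeds $\epsilon k_{\mathcal C}$ by an amount of mean at most $\sqrt{k_{\mathcal C}}$.

For $Y$, let $\psi_\ell=\min(\|Y\|/\rho,1)$ in the epoch with block length $\ell$. For large $\mu_0$, Lemma 5 gives $\mathbb E\|Y\|^2\le4d$, so $\mathbb E\psi_\ell\le\epsilon$.

Take two of these slots, with block lengths $\ell'<\ell$. Delete the terms with $t>n-\ell'-h$ from the vector $Y$ of the earlier slot. What remains is independent of $\psi_{\ell'}$, because the text is i.i.d. The deleted part has mean square at most $K\ell'/\ell$, since $hp(c)\le K$ and $\ell'p(c)\ge1$. Thus
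$$|\operatorname{Cov}(\psi_\ell,\psi_{\ell'})|\le K\sqrt{\ell'/\ell}.$$
The block lengths form a geometric sequence, so $\operatorname{Var}\sum_\ell\psi_\ell\le Kk_{\mathcal C}$. Altogether, the number of bad slots exceeds $2\epsilon k_{\mathcal C}$ by an amount of mean at most $K\sqrt{k_{\mathcal C}}$.

**Step 4: symbol errors.** By (13), a coordinate of (7) rounds to the correct symbol if (4) holds in that coordinate and the corresponding entry of $G(\nu+Y)$ has absolute value below $\epsilon\beta\sqrt J/(2B)$. This threshold is at least $10/\epsilon^2$. In a good slot, the number of entries that reach it is at most
$$\frac{(2\rho)^2}{(10/\epsilon^2)^2}=\epsilon^2d\le\epsilon r.$$
Failures of (4) have conditional probability at most $\epsilon$ each. Adding the bad slots, the total number of wrong symbols exceeds $4\epsilon\bar n$ by an amount of mean at most
$$K\sum_{\mathcal C}\sqrt{k_{\mathcal C}}\le K\sqrt{N^h\bar n}.\tag{15}$$

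**Step 5: the payload.** Set $r_i=0$ for unused indices. Then $\bar n=\big(\sum_ir_i\big)\sum_{\mathcal C}k_{\mathcal C}$, where
$$\sum_ir_i\ge(\kappa-3\epsilon N)d,\qquad k_{\mathcal C}\log(J+1)\ge\log(1+np_{\mathcal C})-K.$$
The contexts were sorted before grouping, and the values $\log(1+np(c))$ differ from one another by at most $Kh$. Therefore
$$d\sum_{\mathcal C}\log(1+np_{\mathcal C})\ge L-d\max_c\log(1+np(c))\ge L-d\Big(\frac L{N^h}+Kh\Big).$$
Since $N^h\ge d/\epsilon$ and $N^h=o(L)$, we obtain
$$\bar n\log(J+1)\ge(\kappa-3\epsilon N)(1-\epsilon-o(1))L.$$

In particular, (15) is $o(\bar n)$. With probability tending to one, at most $5\epsilon\bar n$ symbols are wrong, so $P_e\to0$.

The Gilbert–Varshamov argument supplies a code with the required distance and at least $B^{(1-10\epsilon)\bar n}2^{-\bar n}$ words. By (2),
$$\log|\mathcal M|\ge\tfrac12(1-11\epsilon)(1-\epsilon-o(1))(\kappa-3\epsilon N)L,$$
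which is eventually at least $(\kappa/2-8\epsilon N)L$. Letting $\epsilon\to0$ and using Theorem 1 gives both consequences. ∎

## Appendix D. Proof of Proposition 4

Constants here may depend on $h$. Let $\Delta=N^h(N-1)$. By (8) and (9), it suffices to prove $H(T\mid W)\ge\frac\Delta2\log n-O(1)$.

Let $\mathcal T$ be the set of multiples of $2h+1$ in $(h,n-h]$. For $t\in\mathcal T$, let $\Sigma_t$ list the $h$ tokens on each side of $t$. Let $\mathcal G$ consist of $W$ and all tokens outside $\mathcal T$. Because the watermarker is open-loop, the $Q_t$ with $t\in\mathcal T$ are still i.i.d. copies of $Q$ given $\mathcal G$. The corresponding tokens are conditionally independent, with laws that we denote by $p_t$.

For $u\in\mathcal X^{2h}$ and a nonempty proper subset $\mathcal A\subset\mathcal X$, consider
$$\Xi=\sum_{t\in\mathcal T}\mathbf 1\{\Sigma_t=u,\ X_t\in\mathcal A\}\big(Q_t(\mathcal A)-p(\mathcal A)\big).$$
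By (1), the terms are i.i.d. with mean $p(u)\operatorname{Var}Q(\mathcal A)>0$. So $\mathbb E[\Xi\mid\mathcal G]$ has mean $\Omega(n)$ and variance $O(n)$. The covariance of an indicator with a $[0,1]$-valued variable is at most the variance of the indicator, so
$$\mathbb E[\Xi\mid\mathcal G]\le\sum_{t\in\mathcal T:\,\Sigma_t=u}p_t(\mathcal A)\,p_t(\mathcal A^c).$$

Call $(u,x,y)$ *available* if at least $\delta n$ times $t\in\mathcal T$ have $\Sigma_t=u$ and $p_t(x),p_t(y)\ge\delta$. For a small constant $\delta$, Chebyshev's inequality shows that the following holds with probability $1-O(1/n)$: for every $u$, an available pair crosses every cut of $\mathcal X$. Fix such a value of $\mathcal G$. For each $u$, the available pairs then form a connected graph.

Let $z(u,x,y)$ be the change in $T$ when $x$ is replaced by $y$ in surroundings $u$. By connectivity, the available vectors $z$ span all vectors of this form.

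This span has dimension at least $\Delta$. Otherwise, some nonzero combination of the $\Delta$ statistics $\sum_{t:\,C_t=c}\phi_i(X_t)$ would be unchanged by every substitution away from the ends of a text. Its values on texts of any one length would then lie in an interval of bounded size. This is impossible, since its variance on i.i.d. text grows linearly with the length.

Choose $\Delta$ linearly independent available vectors, and assign to them disjoint sets of $\Omega(n)$ of their times. Reveal every token at an unassigned time. At a time assigned to $(u,x,y)$, reveal the token unless it lies in $\{x,y\}$. Except with exponentially small probability, $\Omega(n)$ tokens stay hidden for each vector.

Given what has been revealed, $T$ determines $\Delta$ independent sums. Each is a sum of $\Omega(n)$ independent Bernoulli variables with parameters bounded away from $0$ and $1$. Such a sum has largest point probability $O(n^{-1/2})$, and hence entropy at least $\frac12\log n-O(1)$. Therefore
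$$H(T\mid W)\ge\big(1-O(1/n)\big)\Big(\frac\Delta2\log n-O(1)\Big),$$
as required. ∎
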